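\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Phase Retrieval of a Complex Gaussian Signal Below $2N$ Measurements: A Converse for All Fixed Designs, and Designs That Beat Parameter Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a standard complex Gaussian signal of dimension $N$ can be estimated from $T=(2-\eps)N$ noiseless intensities, in the large $N$ limit, when the sensing vectors and the estimator may both be chosen freely. Counting real parameters suggests an optimal overlap of $T/2N$, that is, an error of $\eps/2$. We prove that this count gives the right recovery threshold but the wrong overlap at every positive ratio below it. For sensing vectors fixed in advance, the optimal error lies between $c\eps^{9}$ and $C\eps^{41/40}$, and the optimal overlap is strictly larger than $T/2N$. The lower bound on the error needs no randomness, incoherence or conditioning of the design. The upper bound reads unmeasured coordinates off the spectral edge of a random matrix built from the signal. For adaptive designs whose outcomes can be computed from the signal with $KN$ nonlinear arithmetic operations, $K\geq 12$ being fixed, the optimal error is $\exp(-\Theta(1/\eps))$ as $\eps\to0$.
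\end{abstract}

\section{Introduction}

An optical detector records the intensity of a field and discards its phase. The experimenter can often shape the field before it reaches the detector, but can afford only a limited number of readings. One would then like to know how much of the signal the best choice of measurements can reveal.

Let $\x\in\C^N$ have independent standard normal real and imaginary parts. A \emph{design} is a family of sensing vectors $\vb a_1,\dots,\vb a_T\in\C^N$, and the data are
\begin{equation}
y_t=|\langle \vb a_t,\x\rangle|^2,\qquad 1\leq t\leq T.
\end{equation}
The design is \emph{fixed} if it is chosen before any measurement, and \emph{adaptive} if $\vb a_t$ may depend on $y_1,\dots,y_{t-1}$. An estimator $\hat\x$ is any Borel function of the data. Its quality is the overlap
\begin{equation}
\rho:=\frac{|\langle\hat\x,\x\rangle|^2}{\|\hat\x\|^2\|\x\|^2},
\end{equation}
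with $\rho=0$ if $\hat\x=0$. We call $1-\rho$ the error and write $\alpha=T/N$.

Exact recovery is well understood. Almost every signal is determined up to a global phase by $2N$ generic intensities \cite{balan}. A dimension argument shows that $2N-1$ are needed, even for general Hermitian forms \cite{huang}, and Xu \cite{xu} recently ruled out $2N-1$ intensities. These results give no bound on the overlap below the threshold.

Overlaps have been computed for random designs. For Gaussian vectors, the weak-recovery threshold and the best spectral method are known \cite{mondelli,luo}, and the spectral method under a general covariance is analyzed in \cite{zhang}. Maillard, Loureiro, Krzakala and Zdeborov\'a \cite{maillard} obtained the Bayes-optimal error, rigorously for a Gaussian matrix times an independent matrix and by the replica method for right-invariant ensembles. They locate full recovery at $\alpha=2$ for complex matrices of full rank. For subsampled Haar matrices and vanishing noise, even weak recovery fails below $\alpha=2$ \cite{dudeja}.

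Bousseyroux and Potters \cite{bp} treated the design as something to optimize. For real signals and few measurements, they showed that confining Gaussian sensing vectors to a well-chosen subspace raises the spectral overlap to about $0.32\,\alpha$. This raises the question of what one measurement is worth at best. We therefore define
\begin{equation}\label{rhostar}
\rho_*(\alpha):=\liminf_{N\to\infty}\ \sup\ \E[\rho],
\end{equation}
the supremum being over all fixed designs with $T\leq\alpha N$ and all estimators.

For real signals the answer is elementary. Even signed measurements say nothing about the orthogonal complement of the $\vb a_t$, and interference with a strong reference coordinate makes an intensity as good as a signed measurement. The optimum is thus $\min(1,\alpha)$. The factor two between real and complex thresholds is commonly attributed, as in \cite{bp}, to the doubling of the real unknowns. The same reasoning would predict
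\begin{equation}\label{count}
\rho_*(\alpha)\overset{?}{=}\min(1,\alpha/2),
\end{equation}
a value attained by spending two intensities on each of $T/2$ coordinates.

In the complex case, however, the span of the $\vb a_t$ only gives $\rho_*\leq\min(1,\alpha)$. Nor does dimension alone prevent approximate recovery from nonlinear data. Shannon \cite{shannon} already discussed maps that reduce dimension at a small cost in accuracy, and a single continuous measurement can locate a vector to any precision with high probability \cite{krieg}. A converse must use the fact that intensities have degree two. To our knowledge, neither $\rho_*(\alpha)<1$ for $1<\alpha<2$ nor the status of \eqref{count} was known.

We prove that
\begin{equation}\label{summary}
\alpha/2<\rho_*(\alpha)<1\quad(0<\alpha<2),\qquad
c\,\eps^9\leq 1-\rho_*(2-\eps)\leq C\eps^{41/40}.
\end{equation}
So $2N$ is the threshold for approximate recovery over all fixed designs, while \eqref{count} is false on the whole interval $(0,2)$. Near the threshold, it overestimates the error by an unbounded factor. For adaptive designs of linear arithmetic cost we find the same threshold and an exponentially smaller error, whose logarithm we determine up to a constant factor.

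Section \ref{results} states these results and Section \ref{proofs} proves them. Appendix \ref{reminder} lists the published results we use, and Appendix \ref{lemmas} contains three lemmas.

\textbf{Conventions.} Vectors and matrices are in bold. The letters $c,C$ denote positive absolute constants that may change from line to line. The closed unit ball of $\R^n$ is $B$, its volume is $\omega_n$, and $|S|$ is the volume of a set $S$. The Jacobian matrix of $F$ is $F'$. For a set $I$ of indices, $dx_I=\bigwedge_{i\in I}dx_i$.

\section{Main Results}\label{results}

\subsection{No fixed design recovers the signal below $2N$}

One might hope that nearly parallel sensing vectors, arranged on many scales, could imitate a space-filling map. The first theorem limits any such attempt. It holds for Hermitian measurements of any rank.

\begin{theorem}\label{converse}
Let $0<\eps<2$, let $N$ be large enough in terms of $\eps$, and let $T\leq(2-\eps)N$. Let $\vb A_1,\dots,\vb A_T$ be fixed Hermitian matrices. For a standard complex Gaussian $\x$, every estimator based on the numbers $\x^\dagger\vb A_t\x$ and $\|\x\|$ satisfies
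\begin{equation}
\mathbb P\left(\rho\geq1-c\,\eps^9\right)\leq e^{-\eps N}.
\end{equation}
In particular, $1-\rho_*(2-\eps)\geq c\,\eps^9$.
\end{theorem}

Random designs independent of $\x$ are covered by conditioning. The theorem follows from a volume inequality for quadratic maps. We say that a set $S$ is \emph{$\delta$-resolved} by a map $F$ if
\begin{equation}
\x,\x'\in S,\quad F(\x)=F(\x')\quad\Longrightarrow\quad\|\x-\x'\|\leq\delta .
\end{equation}

\begin{theorem}\label{volume}
Let $1\leq m<n$ and $k=n-m$. Let $F:\R^n\to\R^m$ have polynomial components of degree at most two, with $F_1(\x)=\|\x\|^2$. If a Borel set $S\subset B$ is $\delta$-resolved by $F$, then
\begin{equation}\label{volumebound}
\left(\frac{|S|}{\omega_n}\right)^2\leq 2\left(\frac{en}{k}\right)^{9k/2}\delta^k\exp\left(\tfrac52\,n\,\delta^{2/5}\right).
\end{equation}
\end{theorem}

The bound does not involve the coefficients of $F$. It also avoids the B\'ezout number $2^m$, which is why we obtain a power of $\eps$. As in Yomdin's quantitative Sard theorem \cite{yomdin}, we select a point in each fiber by an algebraic rule and bound the volume of the selection. Here the selection is made in phase space, where a symplectic identity accounts exactly for the Jacobian of $F$.

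\subsection{Reading a coordinate off a spectral edge}

How can a quadratic measurement be worth more than a linear one? Let $\vb U$ be a symmetric $L\times L$ matrix with standard normal entries, and let $w$ be one more normal variable. Suppose that we observe
\begin{equation}\label{idea}
\vb Z=(\vb U+2\sqrt L\,\vb I)^2+w\,\vb I .
\end{equation}
The spectrum of $\vb U+2\sqrt L\,\vb I$ starts at zero, up to fluctuations of order $L^{-1/6}$. So the smallest eigenvalue of $\vb Z$ reveals $w$, and a matrix square root then reveals $\vb U$. There is one more unknown than there are observations, yet the \emph{total} squared error tends to zero. Linear observations would leave a mean squared error of at least one.

The entries of $\vb Z$ are neither intensities nor homogeneous in the unknowns. We will simulate them using auxiliary coordinates of the signal, each of which is recovered from the one measurement that it consumes.

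\begin{theorem}\label{edge}
For $0<\eps<2$, fixed designs achieve
\begin{equation}
1-\rho_*(2-\eps)\leq C\eps^{41/40}.
\end{equation}
Consequently $\rho_*(2)=1$, and $\rho_*(\alpha)>\alpha/2$ for every $0<\alpha<2$.
\end{theorem}

Theorems \ref{converse} and \ref{edge} together give \eqref{summary}.

\subsection{The effect of feedback}

We measure the complexity of an adaptive design by an algebraic computation tree, as in \cite{benor}. The design has \emph{cost} at most $\Gamma$ if, for almost every $\x$, the vector $(y_1,\dots,y_T)$ is computed from $(\operatorname{Re}\x,\operatorname{Im}\x)$ by a program that performs at most $\Gamma$ real multiplications, divisions and tests ``$f>0$'' along each path. Affine combinations with constant real coefficients are free, so every fixed design has cost at most $2T$. The estimator remains unrestricted. Let $\rho_K(\alpha)$ be defined as in \eqref{rhostar}, over adaptive designs of cost at most $KN$.

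\begin{theorem}\label{feedback}
Let $K\geq12$. For $0<\eps\leq c$,
\begin{equation}
e^{-CK/\eps}\leq1-\rho_K(2-\eps)\leq e^{-c/\eps}.
\end{equation}
The first inequality holds for all $0<\eps<2$.
\end{theorem}

Feedback of linear cost thus leaves the threshold unchanged, but turns the power law into an exponential one. In our construction it acts on a single entry of each sensing vector, the amplitude of the reference coordinate.

\subsection{Limits of these results}

The exponents $9$ and $41/40$ do not match, and we have not optimized either. We prove no converse for adaptive designs of unrestricted cost. Our constructions use exact intensities and very ill-conditioned sensing vectors, and the margin over $\alpha/2$ that they give is numerically small. They are not proposed as practical designs.

\section{Proof of results}\label{proofs}

\subsection{Proof of theorem \ref{converse}}

\begin{proof}
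We use Theorem \ref{volume}, which is proved next. Identify $\C^N$ with $\R^n$, $n=2N$, and let $F$ consist of $\|\x\|^2$ and the $T$ measurements. For large $N$ we have $k=2N-T-1\geq\eps N/2$, so $n/k\leq4/\eps$.

Given $\|\x\|$, the direction of $\x$ is uniform. Since $F$ is homogeneous, it suffices to treat a signal uniform in $B$ and an estimator that is a function of $F(\x)$. Put $D=c\,\eps^9$ and $\delta=4\sqrt D$. If $c$ is small enough,
\begin{equation}
(en/k)^{9/2}\delta\leq 4\sqrt c\,(4e)^{9/2}\leq e^{-7},\qquad
\tfrac52n\delta^{2/5}\leq10(4\sqrt c)^{2/5}\eps^{4/5}k\leq k .
\end{equation}
By Lemma \ref{phase} and \eqref{volumebound}, $\mathbb P(\rho\geq1-D)\leq 8\sqrt{2/D}\,e^{-3k}$. This is at most $e^{-\eps N}$ for large $N$.
\end{proof}

\subsection{Proof of theorem \ref{volume}}\label{proofvolume}

\begin{proof}
We show that the pieces of fibers inside $S$ have small area on average, and that a quadratic map cannot have enough such pieces to fill a large volume.

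\emph{Step 0: reductions.} By inner regularity we may assume that $S$ is compact. Let $\delta'>\delta$. On the compact set of pairs in $S$ at distance at least $\delta'$, the quantity $\|F(\x)-F(\x')\|$ is bounded away from zero. So $S$ stays $\delta'$-resolved when $F_j$ is replaced by $F_j+tx_j$ for $2\leq j\leq m$, with $t$ small. The first $m\times m$ minor of the new Jacobian matrix is a polynomial in $t$ with leading coefficient $2x_1$. It therefore vanishes identically for only finitely many $t$. Letting $\delta'\downarrow\delta$ at the end, we may assume that
\begin{equation}
J(\x):=\sqrt{\det F'(\x)F'(\x)^\top}
\end{equation}
is positive almost everywhere.

For a regular value $\y\in F(S)$, the fiber $V_\y=F^{-1}(\y)$ is a compact $k$-dimensional manifold contained in $B$. Define
\begin{equation}
\mathcal A(\y):=\mathcal H^k(S\cap V_\y),\qquad J_{\min}(\y):=\min_{S\cap V_\y}J,
\end{equation}
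where $\mathcal H^k$ is $k$-dimensional area. By Sard's theorem and the coarea formula, for almost every $\x\in S$ the value $F(\x)$ is regular and $\mathcal A(F(\x))>0$.

\emph{Step 1: counting fibers in phase space.} We claim that
\begin{equation}\label{sard}
\int_{F(S)}\frac{d\y}{J_{\min}(\y)}\leq\binom nk\binom{2n}{2k}\omega_m .
\end{equation}
Consider the closed set
\begin{equation}
\Omega:=\{(F(\x),\bxi):\ \x\in S,\ \|F'(\x)^\top\bxi\|\leq1\}\subset\R^{2m}.
\end{equation}
For a given $\x$, the admissible $\bxi$ form an ellipsoid of volume $\omega_m/J(\x)$. The left side of \eqref{sard} is thus at most $|\Omega|/\omega_m$.

Let $\vb Q_{\bxi}$ be the Hessian of $\bxi\cdot F$, which does not depend on $\x$. Let $\Sigma$ be the set of $(\x,\vb p,\bxi,\bla)\in\R^{2n+2m}$ such that
\begin{equation}\label{lagrange}
\vb p=F'(\x)^\top\bxi,\qquad \vb Q_{\bxi}\,\vb p-F'(\x)^\top\bla=\vb v .
\end{equation}
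The first equation defines a smooth graph. By Sard's theorem on this graph, there are arbitrarily small $\vb v\in\R^n$ for which the $2n$ equations have independent differentials on $\Sigma$. For such a $\vb v$, the set $\Sigma$ is a manifold of dimension $2m$.

Take $(\y,\bxi)\in\Omega$ with $\y$ regular, and minimize
\begin{equation}\label{objective}
\tfrac12\|F'(\x)^\top\bxi\|^2-\vb v\cdot\x
\end{equation}
over $V_\y$. The Lagrange condition at a minimizer is \eqref{lagrange}. Comparison with a point of $S$ that witnesses $(\y,\bxi)\in\Omega$ gives $\|\vb p\|^2\leq1+4\|\vb v\|$. Let $\Sigma_0$ be the part of $\Sigma$ where this inequality holds and $\x\in B$. We have shown that the image of $\Sigma_0$ under $(F(\x),\bxi)$ contains almost all of $\Omega$.

On $\Sigma$ we have $\sum_j\xi_j\,dF_j=\sum_ip_i\,dx_i$. Taking the exterior derivative and then the $m$-th exterior power gives
\begin{equation}
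\bigwedge_{j=1}^m(d\xi_j\wedge dF_j)=\sum_{|I|=m}\ \bigwedge_{i\in I}(dp_i\wedge dx_i).
\end{equation}
The area formula then yields
\begin{equation}\label{symplectic}
|\Omega|\leq\sum_{|I|=m}\int_{\Sigma_0}|dp_I\wedge dx_I| .
\end{equation}
Once $\x_I$ and $\vb p_I$ are fixed, each equation in \eqref{lagrange} is affine in the $2k$ remaining coordinates of $(\x,\vb p)$, and affine in the $2m$ coordinates of $(\bxi,\bla)$. By Lemma \ref{counting}(a), each of the $\binom nk$ integrals is at most $\binom{2n}{2k}\omega_m^2(1+4\|\vb v\|)^{m/2}$. Letting $\vb v\to0$ proves \eqref{sard}.

\emph{Step 2: the mean area of a fiber.} Let $E$ be the set of pairs $(\x,\vb h)$ such that $\x$ and $\x+\vb h$ lie in $S$ and have the same regular value. The midpoint $\vb z=\x+\vb h/2$ lies in $B$, and $\|\vb h\|\leq\delta$. We use the standard identity for quadratic maps (see e.g.\ \cite{huang})
\begin{equation}\label{midpoint}
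F(\x+\vb h)-F(\x)=F'(\vb z)\,\vb h .
\end{equation}
These $m$ functions vanish on $E$. Their differentials are independent there, because $F'(\x+\vb h)$ has rank $m$. Applying \eqref{projections} in each fiber, and then the area formula, we get
\begin{equation}
\int_S\mathcal A(F(\x))\,d\x\leq\sum_{|I|=k}\int_E|dx_1\wedge\dots\wedge dx_n\wedge dh_I| .
\end{equation}
Since $dx_i=dz_i-\frac12dh_i$, the form in the integral equals
\begin{equation}
\sum_{G\subset I^c}\pm\,2^{-|G|}\,dz_{G^c}\wedge dh_{G\cup I}.
\end{equation}
Let $|G|=j$ and fix $\vb z_{G^c}$ and $\vb h_{G\cup I}$. The right side of \eqref{midpoint} is affine in the $j$ remaining coordinates of $\vb z$, and affine in the $m-j$ remaining coordinates of $\vb h$. Lemma \ref{counting}(a) gives
\begin{equation}
\int_S\mathcal A(F(\x))\,d\x\leq\binom nk\sum_{j=0}^m2^{-j}\binom mj^2\omega_{n-j}\,\omega_{j+k}\,\delta^{j+k}.
\end{equation}
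By \eqref{balls}, the $j$-th term of the sum is at most $2^{-j}\omega_n\omega_k\delta^k\,(en\delta^{2/5}/j)^{5j/2}$, the last factor being $1$ for $j=0$. As $(a/j)^j\leq e^{a/e}$ for $a>0$,
\begin{equation}\label{meanarea}
\int_S\mathcal A(F(\x))\,d\x\leq2\binom nk\omega_n\omega_k\,\delta^k\exp\left(\tfrac52n\delta^{2/5}\right).
\end{equation}

\emph{Step 3: conclusion.} The coarea formula gives
\begin{equation}
\int_S\frac{d\x}{\mathcal A(F(\x))}=\int_{\{\mathcal A>0\}}\frac{d\y}{\mathcal A(\y)}\int_{S\cap V_\y}\frac{d\mathcal H^k}{J}\leq\int_{F(S)}\frac{d\y}{J_{\min}(\y)} .
\end{equation}
By the Cauchy--Schwarz inequality, $|S|^2$ is at most the product of the right sides of \eqref{sard} and \eqref{meanarea}. By \eqref{balls}, the binomial coefficients contribute at most $(en/k)^{4k}$, and $\omega_m\omega_k\leq(en/k)^{k/2}\omega_n$. This proves \eqref{volumebound}.
\end{proof}

\subsection{Proof of theorem \ref{edge}}\label{proofedge}

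We first pass to a real problem of bounded size. Let $r$ have the law of the modulus of one coordinate of $\x$, so that $\mathbb P(r>t)=e^{-t^2/2}$. Let $\vb u\sim\mathcal N(0,\vb I_d)$ be independent of $r$, and put $\s=\vb u/r$. A \emph{block scheme} of size $d$ is a list of $d-1$ measurements of the form
\begin{equation}\label{parabolic}
(b+\ell'(\s))^2+\ell(\s),
\end{equation}
where $\ell,\ell'$ are deterministic real linear forms and $b$ is a real affine function of the earlier outcomes. The scheme is \emph{fixed} if every $b$ is zero. Its error is
\begin{equation}
\mathcal E:=\E\,\big\|\vb u-\E[\vb u\mid r,\text{outcomes}]\big\|^2 .
\end{equation}
A scheme can be enlarged without changing $\mathcal E$ by adding coordinates and measuring them directly. Lemma \ref{transfer} turns it into a design with $\alpha=2-1/d$ and overlap arbitrarily close to $1-\mathcal E/(2d)$. Parameter counting corresponds to $\mathcal E=1$.

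\begin{proof}
For large $L$ we build a fixed scheme with $d=O(L^{10})$ and $\mathcal E=O(L^{-1/4})$.

\emph{Step 1: the measurements.} Arrange $L(L+1)/2$ coordinates of $\s$ into a symmetric matrix $\vb W$. Take one more coordinate $w$, and $L^3$ further coordinates $g_j$. Measure each $g_j$ directly, and put $\kappa=L^{-3}\sum_jg_j^2$. Since $\kappa$ is close to $r^{-2}$, it can be used to compensate for the random scale $r$. By Jackson's theorem, there is a polynomial $P$ of degree $O(L^5)$ with
\begin{equation}\label{jackson}
|P(t)-\sqrt t|\leq\frac1{2L^2}\qquad(0\leq t\leq2L^6).
\end{equation}

Call a function of $\s$ \emph{stored} if it is a deterministic linear form in $\s$ plus a function of the outcomes so far. Linear combinations of stored functions are stored. Let $\ell'$ be a linear form of norm one in the coordinates already in use. Take a new coordinate $v$ and measure
\begin{equation}\label{store}
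o=\ell'(\s)^2-v/\eta ,
\end{equation}
where $\eta>0$ is a small parameter. Then $\ell'(\s)^2=v/\eta+o$ is stored, and
\begin{equation}\label{scratch}
|v+\eta\,o|\leq\eta\|\s\|^2 .
\end{equation}

By polarization and rescaling, two such steps store a product of two linear forms. As the $g_j$ are known, two steps also store $g_jf$ whenever $f$ is stored. Hence $4L^3$ steps store $\kappa f$, and $O(L^8)$ steps store $P(\kappa)f$. After $O(L^{10})$ steps, a number that does not depend on $\eta$, all entries of
\begin{equation}
\vb Y=\vb W^2+P(\kappa)\,(4\sqrt L\,\vb W+w\,\vb I)
\end{equation}
are stored. We finish by measuring their $L(L+1)/2$ linear parts, which reveals $\vb Y$ exactly. The scheme is fixed and has one measurement fewer than it has coordinates.

The coordinates $rg_j$ of $\vb u$ are known exactly. For each auxiliary coordinate, \eqref{scratch} shows that $-r\eta o\to rv$ almost surely as $\eta\to0$. Truncating this estimate at a large level and using dominated convergence, we see that the auxiliary coordinates contribute less than $1/L$ to $\mathcal E$ when $\eta$ is small. It remains to estimate $\vb U=r\vb W$ and $rw$.

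\emph{Step 2: the estimator.} Put $\beta=rP(\kappa)$, which is known, and $\vb H=\vb U+2\sqrt L\,\beta\,\vb I$. We know
\begin{equation}
\vb Z:=r^2\vb Y+4L\beta^2\,\vb I=\vb H^2+\beta\,rw\,\vb I .
\end{equation}
We estimate $rw$ by $\lambda_{\min}(\vb Z)/\beta$, or by zero if $\beta=0$, and $\vb U$ by
\begin{equation}
\hat{\vb U}=(\vb Z-\lambda_{\min}(\vb Z)\,\vb I)^{1/2}-2\sqrt L\,\beta\,\vb I .
\end{equation}
Let $h_1\leq\dots\leq h_L$ be the eigenvalues of $\vb H$ and $h_*=\min_j|h_j|$. The error on $rw$ is $h_*^2/\beta$. The matrix $\hat{\vb U}-\vb U$ has eigenvalues $\sqrt{h_j^2-h_*^2}-h_j$. Each has modulus at most $2|h_j|$, and at most $h_*^2/h_j$ when $h_j>0$.

\emph{Step 3: the error.} Let $a=1/60$. Outside an event of probability $O(L^{-6})$, the following hold:
\begin{itemize}
\item $L^{-3}\leq r\leq L$;
\item $|r\sqrt\kappa-1|\leq1/(2L)$, as $r^2\kappa$ is a mean of $L^3$ squared standard normal variables;
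\item the vector formed by $rw$ and the upper entries of $\vb U$ has norm at most $2L$;
\item the rigidity estimate \eqref{rigidity}.
\end{itemize}
The first two and \eqref{jackson} give $|\beta-1|\leq1/L$. By rigidity,
\begin{equation}
h_j=\sqrt L(\gamma_j+2)+O(L^{-1/6+a}),\qquad \sqrt L(\gamma_j+2)\asymp j^{2/3}L^{-1/6}.
\end{equation}
Take $j_0=\lceil CL^{3a/2}\rceil$ with $C$ large. Then $|h_j|=O(L^{-1/6+a})$ for $j\leq j_0$, and $h_j\geq cj^{2/3}L^{-1/6}$ for $j>j_0$. In particular $h_*=O(L^{-1/6+a})$. The total squared error is at most
\begin{equation}
\frac{h_*^4}{\beta^2}+4\sum_{j\leq j_0}h_j^2+\sum_{j>j_0}\frac{h_*^4}{h_j^2}=O(L^{-1/3+4a})=O(L^{-4/15}).
\end{equation}
Projecting the estimate onto the ball of radius $2L$ preserves this bound. By the Cauchy--Schwarz inequality, the exceptional event then contributes $O(L^2\cdot L^{-3})$. Hence $\mathcal E=O(L^{-1/4})$.

\emph{Step 4: conclusion.} For small $\eps$, take $d=\lfloor1/\eps\rfloor$ and $L=\lfloor cd^{1/10}\rfloor$, and enlarge the scheme to size $d$. As $2-1/d\leq2-\eps$, Lemma \ref{transfer} gives $1-\rho_*(2-\eps)\leq Cd^{-41/40}$. Larger $\eps$ are covered by increasing $C$, and $\rho_*(2)=1$ follows by monotonicity.

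Finally, let $0<\alpha<2$. By the bound just proved, $\rho_*(\alpha_0)>\alpha_0/2$ for some $\alpha_0\in(\alpha,2)$. Following the subspace idea of \cite{bp}, we spend all measurements on the first $\lfloor\alpha N/\alpha_0\rfloor$ coordinates. Their share of $\|\x\|^2$ tends to $\alpha/\alpha_0$, so $\rho_*(\alpha)\geq(\alpha/\alpha_0)\rho_*(\alpha_0)>\alpha/2$.
\end{proof}

\subsection{Proof of theorem \ref{feedback}}

\begin{proof}[Proof of the lower bound]
Let $F:\R^n\to\R^m$, with $F_1=\|\x\|^2$ and $k=n-m\geq1$, be a rational map computed without tests by $\Gamma\geq n$ multiplications and divisions. Let $O$ be the open set where no divisor vanishes. We claim that every $\delta$-resolved Borel set $S\subset B\cap O$ satisfies
\begin{equation}\label{circuit}
|S|\leq C^\Gamma\delta^k\omega_n .
\end{equation}

Step 0 of Section \ref{proofvolume} applies on $O$, except that fibers may fail to be compact. Let $\chi$ be the sum of the inverse squares of the divisors, multiplied by a positive constant so that $\chi\leq1$ on the compact set $S$. The sublevel sets of $\chi$ in $B\cap O$ are compact. Indeed, by induction along the program, all divisors remain nonzero at any limit point.

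Add $\chi$ to the objective \eqref{objective}. Its minimum on $V_\y$ is now attained, at a point with $\|\vb p\|\leq2$ if $\|\vb v\|\leq1/4$. The equations \eqref{lagrange} become
\begin{equation}
\vb p=\nabla_\x(\bxi\cdot F),\qquad
\nabla_\x\left[\tfrac12\|\nabla_\x(\bxi\cdot F)\|^2+\chi-\bla\cdot F\right]=\vb v .
\end{equation}
For a regular value $\vb v$, the derivation of \eqref{symplectic} is unchanged. By the Baur--Strassen theorem applied twice, these equations are evaluated with $O(\Gamma)$ operations and no new divisors. Lemma \ref{counting}(b) therefore gives $\int d\y/J_{\min}\leq C^\Gamma\omega_m$.

The set $S\cap V_\y$ lies in a ball of radius $\delta$. So \eqref{projections} and the same lemma give $\mathcal A(\y)\leq\binom nk2^\Gamma\omega_k\delta^k$. By the coarea formula, $|S|\leq\int\mathcal A/J_{\min}\,d\y$. As $\omega_m\omega_k\leq C^n\omega_n$, this proves \eqref{circuit}.

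Now take a design of cost $KN$, put $n=2N$, and append $\|\x\|^2$ to its outcomes. With probability tending to one, $\x/(2\sqrt n)$ lies in $B$, and its density is at most $C^n/\omega_n$. The program has at most $2^{KN}$ paths. We apply \eqref{circuit}, with $\Gamma=KN+n$, to the inputs that follow a given path and lie in a given set of Lemma \ref{phase}. This gives
\begin{equation}
\mathbb P(\rho\geq1-D)\leq o(1)+C^{KN}D^{(k-1)/2}.
\end{equation}
For large $N$ we have $k-1\geq\eps N/2$. The right side thus tends to zero for $D=e^{-C'K/\eps}$, with $C'$ a large absolute constant.
\end{proof}

\begin{proof}[Proof of the upper bound]
We use a block scheme with feedback. Suppose that a polynomial $f(s_1)$ equals $b+\ell'(\s)$, with $b$ affine in the earlier outcomes. Take a new coordinate $v$ and measure $o=f^2-v/\eta$, which is of the form \eqref{parabolic}. Then $f^2=o+v/\eta$ has the same form as $f$. Moreover $v+\eta o=\eta f^2\to0$ as $\eta\to0$, so the contribution of $v$ to $\mathcal E$ can be made arbitrarily small, as before.

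By polarization, a polynomial $\phi(s_1)$ computed with $\mu$ multiplications takes this form after $2\mu$ steps. One more linear measurement then reveals
\begin{equation}\label{staircase}
\phi(s_1)+s_2/M^2,
\end{equation}
where $M$ is a large parameter. This is a scheme of size $2\mu+2$.

We choose $\phi$ close to a staircase. Put $\theta=M^2s_1$, let $\nu$ be the integer nearest to $\theta/\pi$, and put $\theta'=\theta-\pi\nu$. We work on the event
\begin{equation}\label{good}
|s_1|,\ |s_2|,\ r\leq M,\qquad|\cos\theta|\geq1/M,\qquad\|(u_1,u_2)\|\leq\log M .
\end{equation}
Its complement has probability $O(1/M)$, because $s_1$ and $s_2$ have the bounded unimodal density $\frac12(1+s^2)^{-3/2}$. Each of the following three operations takes $O(\log M)$ multiplications.
\begin{enumerate}
\item By repeated squaring, compute $\zeta=(1+i\theta/2^j)^{2^j}$ with $2^j\asymp M^{11}$. Since $|\theta|\leq M^3$, we have $\zeta=e^{i\theta}+O(M^{-5})$.
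\item Apply the Newton--Schulz iteration $t\mapsto(3t-t^3)/2$, starting from $t=\frac12\operatorname{Re}\zeta$. The map is odd and preserves $[0,1]$. It multiplies $t$ by at least $11/8$ on $[0,\frac12]$, and replaces $1-t$ by at most $\frac32(1-t)^2$ on $[0,1]$. After $O(\log M)$ steps we obtain $\sigma=\operatorname{sign}(\cos\theta)+O(M^{-5})$. Hence $\sigma\zeta=e^{i\theta'}+O(M^{-5})$.
\item Put $z=(1-\sigma\zeta)/2$. As $|\theta'|\leq\pi/2$, we have $|z|\leq3/4$ and $\arg(1-z)=\theta'/2+O(M^{-5})$. The series of the logarithm gives
\begin{equation}
\phi(s_1):=\theta+2\operatorname{Im}\sum_{1\leq l\leq C\log M}\frac{z^l}{l}=\pi\nu+O(M^{-5}).
\end{equation}
\end{enumerate}

On the event \eqref{good}, rounding \eqref{staircase} to a multiple of $\pi$ gives $\nu$, and hence $s_1$ up to $O(M^{-2})$. The remainder gives $s_2$ up to $O(M^{-3})$. Multiply these estimates by $r$ and project onto the disc of radius $\log M$. With the Cauchy--Schwarz inequality on the exceptional event, we obtain $\mathcal E=O(M^{-1/2}\log^2M)$ for small $\eta$.

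The scheme has size $O(\log M)$. So for every large $d$ there is a scheme of size $d$ with $\mathcal E\leq e^{-cd}$. Lemma \ref{transfer} with $d=\lfloor1/\eps\rfloor$ completes the proof.
\end{proof}

\appendices
\section{Reminder on geometry, algebra and random matrices}\label{reminder}

\emph{Area and coarea} \cite{federer}. If $\Psi$ is a smooth map from an $l$-dimensional manifold to $\R^l$ and $E$ is a Borel set, then
\begin{equation}
\int_E|d\Psi_1\wedge\dots\wedge d\Psi_l|=\int_{\R^l}\#\big(E\cap\Psi^{-1}(\vb w)\big)\,d\vb w .
\end{equation}
For a smooth $F:\R^n\to\R^m$ and a Borel $f\geq0$, we have $\int fJ\,d\x=\int d\y\int_{F^{-1}(\y)}f\,d\mathcal H^{n-m}$. If $E$ lies in a $k$-dimensional submanifold of $\R^n$, the Cauchy--Binet formula gives
\begin{equation}\label{projections}
\mathcal H^k(E)\leq\sum_{|I|=k}\int_E|dx_I| .
\end{equation}

\emph{Elementary bounds.} For $1\leq j<n$,
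\begin{equation}\label{balls}
\binom nj\leq\Big(\frac{en}j\Big)^j,\qquad\omega_{j+k}\leq\omega_j\omega_k,\qquad\omega_j\omega_{n-j}\leq\Big(\frac{en}j\Big)^{j/2}\omega_n .
\end{equation}
For the last one, note that $B$ contains a product of balls of dimensions $j$ and $n-j$ with radii $\sqrt{j/n}$ and $\sqrt{1-j/n}$, and that $(1-j/n)^{n-j}\geq e^{-j}$.

\emph{B\'ezout bounds} \cite{morgan}. A solution of $q$ polynomial equations in $q$ unknowns is nondegenerate if the Jacobian matrix is invertible there. The number of such solutions is at most the product of the degrees. If the unknowns form two groups of sizes $j$ and $q-j$, and every equation is affine in each group separately, the number is at most $\binom qj$.

\emph{The Baur--Strassen theorem} \cite{baur}. If a rational function is computed with $\Gamma$ multiplications and divisions, affine combinations being free, then the function and its gradient are computed with $O(\Gamma)$. The new program is the chain rule in reverse order, and it divides only by the divisors of the original one.

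\emph{Jackson's theorem} \cite{devore}. For every $l\geq1$, an even polynomial of degree at most $2l$ approximates $|t|$ on $[-1,1]$ within $C/l$. Rescaling gives \eqref{jackson}.

\emph{Rigidity of eigenvalues} \cite{eyy}. Let $\vb U$ be a symmetric $L\times L$ matrix with independent standard normal entries on and above the diagonal, and eigenvalues $\lambda_1\leq\dots\leq\lambda_L$. Let $\gamma_j$ be the $j/L$ quantile of the semicircle law on $[-2,2]$, so that $\gamma_j+2\asymp(j/L)^{2/3}$. For any $a,a'>0$ and large $L$, with probability at least $1-L^{-a'}$,
\begin{equation}\label{rigidity}
\max_j|\lambda_j-\sqrt L\,\gamma_j|\leq L^{-1/6+a}.
\end{equation}

\section{Some useful lemmas}\label{lemmas}

\begin{lemma}\label{counting}
Let $Z\subset\R^{l+q}$ be the manifold on which $q$ given functions vanish and have independent differentials. Let $I$ be a set of $l$ coordinates, and let $E\subset Z$ be a Borel set whose projection on these coordinates lies in a Borel set $W$. Then $\int_E|dx_I|\leq\nu|W|$, where:
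\begin{enumerate}
\item[(a)] $\nu=\binom qj$ if the functions are polynomials, the other coordinates form two groups of sizes $j$ and $q-j$, and each function is affine in each group;
\item[(b)] $\nu=2^\Gamma$ if the functions are computed jointly with $\Gamma$ multiplications and divisions, and no divisor vanishes on $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Discard the points where $dx_I$ vanishes on the tangent space of $Z$. Every remaining point is a nondegenerate solution of the system obtained by fixing $\x_I$. By the area formula, it suffices to bound the number of such solutions by $\nu$. Case (a) is the two-group B\'ezout bound.

In case (b), as in \cite{benor}, introduce an unknown $z$ for each operation, with the equation $z=fg$ or $zg=f$. Here $f$ and $g$ are affine in the earlier unknowns, and the $q$ original equations become affine. The Jacobian matrix of the new equations in the new unknowns is triangular and invertible. So nondegenerate solutions lift to nondegenerate solutions, of which there are at most $2^\Gamma$.
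\end{proof}

\begin{lemma}\label{phase}
Let $F$ be a Borel map on the unit ball $B$ of $\C^N$ with $F_1=\|\x\|^2$. Let $\hat\x$ be a Borel function of $F(\x)$, and let $0<D<1$. Then $\{\x\in B:\rho\geq1-D\}$ is a union of at most $8/\sqrt D$ Borel sets, each $4\sqrt D$-resolved by $F$.
\end{lemma}

\begin{proof}
Normalize $\hat\x$ and let $\theta=\arg(\hat\x^\dagger\x)$. On the set in question,
\begin{equation}
\big\|\x/\|\x\|-e^{i\theta}\hat\x\big\|^2=2-2\sqrt\rho\leq2D .
\end{equation}
Split the set according to $\theta$, using at most $8/\sqrt D$ arcs of length at most $\sqrt D$. Two points of one piece with the same image under $F$ have the same norm and the same $\hat\x$. Their distance is at most $2\sqrt{2D}+\sqrt D\leq4\sqrt D$.
\end{proof}

The last lemma combines the reference beam of holography with a degeneration of the kind used for border rank \cite{bini}.

\begin{lemma}\label{transfer}
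If a block scheme of size $d$ has error $\mathcal E$, then $\rho_{12}(2-1/d)\geq1-\mathcal E/(2d)$. If the scheme is fixed, the same bound holds for $\rho_*(2-1/d)$.
\end{lemma}

\begin{proof}
Call one coordinate $x_0$ and measure $r^2=|x_0|^2$. Group the others into $\lfloor(N-1)/d\rfloor$ blocks of size $d$, leaving out any remainder. Divide a block by $x_0$ and write the result as $\vb t=\s+i\boldsymbol\tau$. Then $r\s$ and $r\boldsymbol\tau$ are independent standard normal vectors, independent of $r$. The squared modulus of any complex affine function of $\vb t$ is an intensity divided by $r^2$.

Let $R$ be large. With $d$ intensities we obtain
\begin{equation}
\tilde\tau_j:=\frac{|t_j+iR^2|^2-R^4}{2R^2}=\tau_j+\frac{|t_j|^2}{2R^2}.
\end{equation}
For each measurement \eqref{parabolic}, extend $\ell$ and $\ell'$ complex-linearly and use one intensity to obtain
\begin{equation}\label{simulate}
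\Big|b+\ell'(\vb t)+iR+\frac{i\,\ell(\vb t)}{2R}\Big|^2-\big(R+\ell'(\tilde{\boldsymbol\tau})\big)^2 .
\end{equation}
The number inside the modulus has real part $b+\ell'(\s)-\ell(\boldsymbol\tau)/(2R)$ and imaginary part $R+\ell'(\boldsymbol\tau)+\ell(\s)/(2R)$. For fixed $\vb t$, \eqref{simulate} therefore equals \eqref{parabolic} up to $O(1/R)$, locally uniformly in $b$. We compute each $b$ from the earlier values of \eqref{simulate}. By induction, these values converge to the outcomes of the scheme as $R\to\infty$.

Let $\eta>0$. Bounded continuous functions are dense in $L^2$. So some bounded continuous function of $r$, $\boldsymbol\tau$ and the outcomes estimates $r\vb t$ with mean squared error at most $\mathcal E+\eta$. By dominated convergence, the same function of the simulated data has error at most $\mathcal E+2\eta$ for some $R$ independent of $N$.

Use this estimate in every block, and estimate the remaining coordinates by zero. Then
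\begin{equation}
T\leq1+(2d-1)\frac{N-1}d\leq\Big(2-\frac1d\Big)N,\qquad
\E\,\big\|e^{-i\arg x_0}\x-\hat\x\big\|^2\leq\frac Nd(\mathcal E+2\eta)+2d .
\end{equation}
We have $1-\rho\leq\min\big(1,\|e^{-i\arg x_0}\x-\hat\x\|^2/\|\x\|^2\big)$, and $\|\x\|^2/(2N)\to1$ in probability. Letting $N\to\infty$ and then $\eta\to0$ gives the stated overlap.

If the scheme is fixed, so is the design. In general, each intensity requires at most six operations: two for $bx_0$, two for the squared modulus, one division by $r^2$, and one for the last square in \eqref{simulate}. The cost is at most $12N$.
\end{proof}

\end{document}
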